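# On the Expressive Power of Posterior Node Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian graph model embeds nodes by sampling their latent positions from its posterior. This work determines which such models give most-expressive node embeddings. Some prior achieves this if and only if the likelihoods of labeled graphs are linearly independent, and then a generic prior achieves it for node tuples of every size. An analytic edge probability fails this test exactly when it is a ratio of finite-rank kernels. As a result, logistic and Gaussian matrix factorization can be most-expressive with one scalar per node. Block models, Poisson factorization, random dot product graphs and ReLU decoders fail at every fixed size, under every prior. For dot product graphs, rank $O(\log^2 n)$ suffices on $n$ nodes, and rank $\Theta(K)$ is necessary and sufficient at degeneracy $K$. Our obstruction also proves a conjecture of Markström and answers a question of Nishimura on homomorphism counts.

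## 1 Introduction

Srinivasan and Ribeiro (2020) define a positional node embedding as a sample from a permutation-equivariant distribution. Their Theorem 2 shows that some embedding is *most-expressive*: averages of functions of it identify every node set up to isomorphism. That embedding is built from a most-expressive structural representation, so it says little about the methods in use.

Their Corollary 1 lists such methods, including the posteriors of Bayesian graph models. Their Colliding Graph Neural Network is designed to sample one such posterior, in which each edge depends on the latent variables of its endpoints. *Can the posterior of a latent variable model be a most-expressive node embedding?*

A small example gives reason for doubt. Under the exact posterior of the variational graph auto-encoder (Kipf and Welling, 2016), the center and a leaf of a star have the same embedding distribution, in every dimension (Remark 1). *Are such failures caused by the dimension, the prior, or the way edges are generated?*

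*Contributions:* (a) We characterize the edge models whose posterior is most-expressive for some prior, assuming only measurability. (b) For analytic models, we give the criterion in closed form. (c) We apply it to the standard models, with an explicit prior for those that pass and rank bounds for those that fail. (d) We show that homomorphism counts into a proper hereditary class never determine all graphs.

## 2 Preliminaries

**Definition 1 (Graphs and rooted graphs).** Fix a finite label set $\Lambda\supseteq\{0,1\}$. A graph $A$ gives each unordered pair of distinct nodes a label $A_{uv}\in\Lambda$. Pairs with nonzero labels are edges, and $e(A)$ counts them. The graph is *simple* if it uses only the labels 0 and 1. It is *$K$-degenerate* if its nodes can be ordered so that each has at most $K$ earlier neighbors. A *rooted graph* $\alpha=(A,S)$ carries an ordered tuple $S$ of $r\ge1$ distinct nodes. Isomorphisms preserve labels and the ordered roots.

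**Definition 2 (Decoder).** Let $\Omega\subseteq\mathbb R^d$ be a nonempty Borel set. A decoder is a family of symmetric measurable functions $p_a:\Omega^2\to(0,1)$, $a\in\Lambda$, with sum 1. The likelihood of $A$ is
$$L_A(z)=\prod_{u<v}p_{A_{uv}}(z_u,z_v).$$

**Definition 3 (Posterior node embedding).** A prior is a probability measure $\nu$ on $\Omega$. For $\alpha=(A,S)$ with $n$ nodes, list the root coordinates $x\in\Omega^r$ first and put
$$P_A(\nu)=\int L_A\,d\nu^{\otimes n},\qquad M_\alpha(x;\nu)=\int L_A(x,z)\,\nu^{\otimes(n-r)}(dz).$$
The posterior node embedding is a sample $Z$ from $L_A\,\nu^{\otimes n}/P_A$. Its restriction $Z_S$ has density $M_\alpha/P_A$ with respect to $\nu^{\otimes r}$.

**Definition 4 (Most-expressive embeddings and collisions).** An embedding is *most-expressive* on a class of graphs if the law of $Z_S$ determines $(A,S)$ up to isomorphism within that class, for every $r$. The default class is all graphs. A *collision* is a pair of non-isomorphic nodes of one graph whose embeddings have the same law.

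There are countably many rooted graphs, and a Banach space is not a countable union of closed hyperplanes. So a most-expressive embedding has bounded functions $f^{(r)}$ for which $\mathbb E[f^{(r)}(Z_S)\mid A]$ identifies $(A,S)$. This is the form used by Srinivasan and Ribeiro.

**Definition 5 (Generic prior).** A property holds for a *generic* prior if it holds on a countable intersection of open dense sets of priors, in total variation distance. By Baire's theorem, such an intersection is dense.

## 3 A Criterion for Most-Expressive Posterior Node Embeddings

*What survives when the other nodes are integrated out?* The whole posterior depends on every edge, but a marginal adds up contributions from all relabelings of the remaining nodes. Information is lost when these contributions cancel.

*Roadmap:* We first turn any linear relation among likelihoods into a collision. We then show that nothing else can go wrong, and finally specialize to analytic decoders. All proofs are in the Appendix.

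### 3.1 On Linear Relations

**Definition 6 (Dependence).** Let $Y$ and $B$ be disjoint finite sets, with $Y$ possibly empty. Let $H_1,\dots,H_k$, $k\ge2$, be distinct graphs on $Y\cup B$ with no edge inside $Y$. Write $\ell_j(z_Y,z_B)$ for the product of the factors of $L_{H_j}$ over pairs that meet $B$. The $H_j$ form a *dependence* if, for each fixed $z_Y$, the functions $\ell_j(z_Y,\cdot)$ are linearly dependent.

The coefficients may vary with $z_Y$, and the relation may have many terms. The next lemma converts it into an equality between two graphs.

**Lemma 1 (From a dependence to a collision).** *Let the $p_a$ be bounded symmetric measurable functions, not necessarily positive or normalized. Let $H_1,\dots,H_k$ be a dependence on $m$ nodes. There are non-isomorphic connected graphs $G^+,G^-$ with $O(k2^k+km^2)$ nodes, and nodes $o^\pm$ of $G^\pm$, such that for every finite measure $\nu$*
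$$P_{G^+}=P_{G^-},\qquad M_{(G,o^+)}=M_{(G,o^-)},\qquad\text{where } G=G^+\sqcup G^-.$$
*These graphs depend only on $Y$, $B$ and the $H_j$, and they are simple if the $H_j$ are.*

### 3.2 On Free Decoders

**Definition 7 (Free decoder).** A decoder is *free* if, for every $n$, the likelihoods of the graphs on $\{1,\dots,n\}$ are linearly independent functions on $\Omega^n$.

Let $\alpha=(A,S)$ and $\alpha'=(A',S')$ have $n$ and $n'$ nodes and $r$ roots each. Put $N=n+n'-r$. Define $\Delta(x,z)$ as the average, over all orderings of $z\in\Omega^N$, of
$$L_A(x,z_{\le n-r})\,L_{A'}(z_{>n-r})-L_{A'}(x,z_{\le n'-r})\,L_A(z_{>n'-r}).$$
Cross-multiplying the two posterior densities gives
$$M_\alpha P_{A'}-M_{\alpha'}P_A=\int\Delta(x,z)\,\nu^{\otimes N}(dz).\tag{1}$$

**Lemma 2.** *If $\Delta\not\equiv0$, the laws of $Z_S$ and $Z_{S'}$ differ on an open dense set of priors. If $\Omega$ is open and the decoder is continuous, this also holds within the priors that have a density.*

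**Lemma 3.** *If the decoder is free and $\alpha\not\cong\alpha'$, then $\Delta\not\equiv0$.*

**Theorem 1 (The equivalence between freeness and expressiveness).** *For any decoder, the following are equivalent.*

1. *Some prior gives an embedding with no collisions.*
2. *The decoder is free.*
3. *A generic prior gives a most-expressive embedding.*

Thus a decoder that can separate the single nodes within each graph can also separate links, triads and all larger tuples, across all graphs.

### 3.3 On Analytic Decoders

A kernel has *rank at most $\rho$* if it equals $\sum_{i\le\rho}f_i(x)g_i(y)$. In the next theorem the $f_i$ and $g_i$ are real-analytic.

**Theorem 2 (The criterion in closed form).** *Let $\Omega$ be open and connected, and let the $p_a$ be real-analytic. The decoder fails to be free if and only if $\sum_aQ_ap_a\equiv0$ for some finite-rank kernels $Q_a$, not all zero.*

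For $\Lambda=\{0,1\}$, substituting $p_0=1-p_1$ turns this condition into $Qp_1\equiv Q'$, with $Q,Q'$ of finite rank and $Q\not\equiv0$. So an analytic model can be most-expressive exactly when its edge probability is not a ratio of finite-rank kernels.

## 4 Results

We now apply Section 3 to standard models, in their symmetric forms with the diagonal unobserved. Write $\sigma(t)=1/(1+e^{-t})$. For Poisson and Gaussian likelihoods of simple graphs, a third, unused label takes the remaining probability.

| Model | Most-expressive for some prior? | Dimension on graphs with at most $n$ nodes |
|---|---|---|
| Logistic, Bernoulli–Poisson, Gaussian factorization | Yes | 1 |
| Block model, Poisson factorization | Not at any fixed rank | at least $(1-o(1))\log_2n$ |
| Random dot product graph | Not at any fixed rank | between $\log_2\log_2n-O(1)$ and $O(\log^2n)$ |
| Sigmoid of a ReLU network | Not for any fixed network | not quantified here |

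### 4.1 Quantitative Results

A stochastic block model with $d$ blocks has odds $p_1/p_0$ of rank at most $d$. So does Poisson factorization (Gopalan et al., 2014) on $(0,\infty)^d$, where $p_0=e^{-\langle x,y\rangle}$ and $p_1=\langle x,y\rangle p_0$.

**Corollary 1.** *For each $d$, one simple graph with $O(d2^d)$ nodes has a collision under every prior and every decoder whose odds have rank at most $d$.*

The random dot product graph (Young and Scheinerman, 2007) has $\Lambda=\{0,1\}$ and $p_1=\langle x,y\rangle$. We take $\Omega\subseteq\mathbb R^d$ to be any nonempty open set on which $0<\langle x,y\rangle<1$.

**Theorem 3 (The rank of dot product embeddings).**

1. *If $d\ge8\lceil\log_2(2n)\rceil^2+1$, a generic prior is most-expressive on graphs with at most $n$ nodes.*
2. *If $K\ge1$ and $d\ge2K+1$, a generic prior is most-expressive on all $K$-degenerate graphs.*
3. *For every $d$, some $(d+2)$-degenerate graph with $2^{O(2^d)}$ nodes has a collision under every prior.*

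The least sufficient rank at degeneracy $K$ therefore lies between $K-1$ and $2K+1$. For example, rank 11 suffices for planar graphs of all sizes.

### 4.2 Qualitative Results

For three common decoders, one dimension and a power-law prior are enough. The third is probabilistic matrix factorization (Mnih and Salakhutdinov, 2008). Its factor $1/3$ cancels from the posterior.

**Theorem 4 (One scalar per node).** *On $\Omega=(0,\infty)$, take any of the following decoders:*

- *logistic, $p_1=\sigma(\beta xy+b)$ with $\beta\ne0$;*
- *Bernoulli–Poisson, $p_1=1-e^{-xy}$;*
- *Gaussian, $p_a=\frac13e^{-\eta(a-xy)^2}$ for $a\in\{0,1\}$, with $\eta>0$.*

*The decoder is free. For all but countably many $s>1$, the prior $\nu_s(j)\propto j^{-s}$ on $\{2,3,\dots\}$ gives a most-expressive embedding.*

**Remark 1 (The prior matters).** The variational graph auto-encoder has $p_1=\sigma(\langle x,y\rangle)$ and a centered Gaussian prior. Since $p_1(-x,y)=p_0(x,y)$, negating the latent vector of a star's center turns its posterior into that of the empty graph. The latter is exchangeable and invariant under $Z\mapsto-Z$. So the center collides with a leaf whenever there are at least two leaves. Yet the decoder is free, because its restriction to a ray is. By Lemmas 2 and 3, an arbitrarily small $L^1$ change of the prior density makes it most-expressive.

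**Corollary 2.** *Let $\Lambda=\{0,1\}$ and $p_1=\sigma(g)$, where $g$ is symmetric and piecewise affine with finitely many polyhedral pieces. Then one graph has a collision under every prior.*

This covers every finite ReLU network applied to $x+y$. Such networks approximate $xy$ on compact sets, but none has its expressive power.

With $p_0=1$, the quantity $P_A$ is a weighted count of homomorphisms from $A$. Lemma 1 then gives the following.

**Corollary 3.**

1. *For every $q$, two non-isomorphic simple graphs with $O(q2^q)$ nodes have equal homomorphism counts into every $q$-node target, with arbitrary node, edge and loop weights.*
2. *For every simple graph $H$, two non-isomorphic simple graphs have equal node-weighted homomorphism counts into every simple graph with no induced copy of $H$.*

Part 1 proves Conjecture 5.2 of Markström (2014). Part 2 implies that no finite set of Kneser chromatic functions is a complete invariant, which answers the closing question of Nishimura (2024).

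## 5 Related Work

*Expressive embeddings:* Known routes to full expressiveness give random or task-specific node labels to a powerful graph network (Murphy et al., 2019; Srinivasan and Ribeiro, 2020; Abboud et al., 2021; Zhang et al., 2021). Here the graph enters only through a product of pairwise likelihoods. Identifiability theory (Diaconis and Janson, 2008; Agterberg et al., 2020) asks the opposite question, whether the distribution of graphs determines the model.

*Homomorphism counts:* The closest results concern the unrooted quantity $P_A$. Counts into all graphs determine a graph (Chaudhuri and Vardi, 1993), and so do the Kneser chromatic functions of all orders together (Miezaki et al., 2024). These anticipate the implication from (2) to (3) in Theorem 1, without roots or normalization. Markström (2014) found pairs as in Corollary 3(1) for $q\le3$ by computer search. We know of no earlier proof for general $q$. Atserias et al. (2021) showed that several relaxations of isomorphism cannot be captured by restricting the targets. Corollary 3(2) shows that isomorphism itself survives no proper hereditary restriction. In contrast, counts *from* 2-degenerate graphs do determine a graph (Dvořák, 2010).

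*Borrowed ideas:* Lemma 1 is a twisting construction in the tradition of Tutte's rotors and of Cai et al. (1992). Graphs of exponential size with alternating symmetry appear in Liebeck (1983). Rank conditions on homomorphism functions are central to Freedman et al. (2007). Lemma 3 uses the standard algebra of partially labeled graphs (Lovász, 2012). Theorem 3 refines the familiar halving argument for teaching sets (see Moran et al., 2015) to control degeneracy. It then uses a greedy general-position argument of the kind used for orthogonal representations of graphs.

## 6 Conclusions

Linear independence of the likelihoods decides whether a Bayesian graph model can give a most-expressive node embedding. Some standard models pass in dimension one, while others fail in every fixed dimension. These results concern exact posteriors of graphs without node features. They do not bound the cost of sampling or the number of Monte Carlo samples needed. We leave open the exact rank needed by dot product models on $n$ nodes, and whether a Gaussian prior suffices for the logistic decoder with a nonzero bias.

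## Appendix: Proofs of the Lemmas, Theorems and Corollaries

### Lemma 1: a dependence gives a collision

*The frame.* Start with $Y$ and $k$ disjoint copies $B_1,\dots,B_k$ of $B$. Add the following, with all new edges labeled 1.

- For each $i$, add a *hub* $h_i$ joined to all of $B_i$.
- Add a node for each of the $2^{k+1}$ signed basis elements $\omega=\pm e_{i_1}\wedge\dots\wedge e_{i_j}$ of the exterior algebra of $\mathbb R^k$. Put $o=1$ and $\omega^*=e_1\wedge\dots\wedge e_k$. Join $o$ to all of $Y$.
- Whenever $\omega\wedge e_i\ne0$, add a *connector* $(\omega,i)$ joined to $\omega$, $h_i$ and $\omega\wedge e_i$.

Color the connectors 2, the hubs 3, the node $o$ 4, the node $\omega^*$ 5, and the other exterior nodes 6. Give each element of $Y\cup B$ its own color in $\{7,\dots,m+6\}$, shared by all its copies. Attach $c$ numbered leaves to each node of color $c$, and forget the colors. The added leaves are exactly the nodes of degree one, so isomorphisms preserve the colors.

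For a permutation $\tau$ of $\{1,\dots,k\}$, obtain $G_\tau$ by placing a copy of $H_{\tau(i)}$ on $Y\cup B_i$ for every $i$. Each $G_\tau$ is connected and has $O(k2^k+km^2)$ nodes.

*Equal parity implies isomorphism.* An even permutation $\pi$ acts on the frame by $B_i\mapsto B_{\pi(i)}$, $h_i\mapsto h_{\pi(i)}$ and $e_i\mapsto e_{\pi(i)}$, carrying connectors and leaves along. It fixes $Y$, $o$ and $\omega^*$, and it maps $G_\tau$ to $G_{\tau\pi^{-1}}$.

*Isomorphism implies equal parity.* An isomorphism $\phi:G_\tau\to G_{\tau'}$ fixes $o$, $\omega^*$ and each node of $Y$. It permutes the hubs by some $\pi$, so it sends each node of $B_i$ to its copy in $B_{\pi(i)}$. Since the $H_j$ are distinct, $\tau'=\tau\pi^{-1}$.

If $\omega\wedge e_j\ne0$, then $(\omega,j)$ is the only connector adjacent to both $\omega$ and $h_j$. Induction from $\phi(o)=o$ therefore gives
$$\phi(e_1\wedge\dots\wedge e_i)=e_{\pi(1)}\wedge\dots\wedge e_{\pi(i)}.$$
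At $i=k$ this reads $\omega^*=\operatorname{sgn}(\pi)\,\omega^*$. Hence $\pi$ is even.

*Cancellation.* We have $L_{G_\tau}(z)=C(z)\prod_i\ell_{\tau(i)}(z_Y,z_{B_i})$, with $C$ independent of $\tau$. Thus
$$\sum_\tau\operatorname{sgn}(\tau)L_{G_\tau}(z)=C(z)\det\big[\ell_j(z_Y,z_{B_i})\big]_{i,j}=0,\tag{2}$$
because the columns are dependent.

Let $G^+$ and $G^-$ be $G_\tau$ for an even and an odd $\tau$, and let $o^\pm$ be their copies of $o$. Integrating (2) gives $P_{G^+}=P_{G^-}$.

Next, $L_{G_\tau\sqcup G_{\tau'}}$ is $L_{G_\tau}L_{G_{\tau'}}$ times a factor independent of $\tau$ and $\tau'$. By (2), its sum over (even, odd) pairs equals its sum over (odd, even) pairs. Integrate out every node except the copy of $o$ in the first component. Every term of the first sum becomes $M_{(G,o^+)}$, and every term of the second becomes $M_{(G,o^-)}$. The sums have equally many terms. ∎

### Lemma 2: a nonzero $\Delta$ separates generically

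Choose $(x^0,z^0)$ with $\Delta(x^0,z^0)\ne0$, and let $F\subseteq\Omega$ be the finite set of its coordinates. Take a bounded continuous $f$ that equals 1 at $x^0$ and 0 on the rest of $F^r$. By (1),
$$J(\nu):=\int f(x)\Delta(x,z)\,d\nu^{\otimes(r+N)}=P_AP_{A'}\big(\mathbb E[f(Z_S)\mid A]-\mathbb E[f(Z_{S'})\mid A']\big).$$
The integrand is bounded, so $\{J\ne0\}$ is open.

For $\nu_w=\sum_{y\in F}w_y\delta_y$,
$$J(\nu_w)=\prod_iw_{x_i^0}\cdot\sum_{z\in F^N}\Delta(x^0,z)\prod_iw_{z_i}.$$
By symmetry of $\Delta$, the coefficient of $\prod_iw_{z_i^0}$ in the sum is a positive multiple of $\Delta(x^0,z^0)$. So $J(\nu_w)$ is a nonzero homogeneous polynomial, and $J(\nu^0)\ne0$ for some prior $\nu^0$.

For any prior $\nu$, the polynomial $t\mapsto J((1-t)\nu+t\nu^0)$ is nonzero at $t=1$. It is therefore nonzero for all small $t>0$, which proves density.

In the continuous case, spread each atom of $\nu^0$ over a small ball. This keeps $J(\nu^0)\ne0$, and the same argument applies. The priors with a density form a closed set, so Baire's theorem applies to them too. ∎

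### Lemma 3: freeness makes $\Delta$ nonzero

For a graph $F$, let $t_F$ be the product of the factors of $L_F$ over edges only. Write $F\supseteq A$ if $F$ arises from $A$ by changing some zero labels. Substituting $p_0=1-\sum_{a\ne0}p_a$ gives
$$L_A=\sum_{F\supseteq A}(-1)^{e(F)-e(A)}t_F.$$
This change of basis is unitriangular, so the $t_F$ on any fixed node set are linearly independent.

Let $\mathcal R$ be the real polynomial ring with one variable for each isomorphism class of connected graphs. Its monomials are classes of graphs, and multiplication is disjoint union. Let $\mathcal M$ be the real vector space whose basis is the classes of graphs with $r$ roots. It is a free $\mathcal R$-module on the rooted graphs in which every component contains a root. Put
$$\hat A=\sum_{F\supseteq A}(-1)^{e(F)-e(A)}[F]\in\mathcal R,\qquad\hat\alpha=\sum_{F\supseteq A}(-1)^{e(F)-e(A)}[F,S]\in\mathcal M.$$

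Send each rooted class on $N+r$ nodes to the average of $t_F$ over all orderings of its non-root coordinates. Different classes involve disjoint sets of labeled graphs, so this linear map is injective. It sends $\hat A'\hat\alpha-\hat A\hat\alpha'$ to $\Delta$. If $\Delta\equiv0$, then
$$\hat A'\hat\alpha=\hat A\hat\alpha'.\tag{3}$$

Assume $n\ge n'$. Replace every zero label of $\alpha$ by 1. The result is connected, so it is a basis element of the module. Its coefficients $c$ in $\hat\alpha$ and $c'$ in $\hat\alpha'$ are real constants, since no nodes are left for other components. Moreover $c\ne0$, since all contributing terms have the same number of edges and hence the same sign.

Comparing these coefficients in (3) gives $c\hat A'=c'\hat A$, so $c'\ne0$. The unique term of $\hat A$ with fewest edges is $[A]$, and likewise for $A'$. Hence $A\cong A'$ and $\hat A=\hat A'$. We may cancel this factor in (3), because $\mathcal M$ is free over a domain. Thus $\hat\alpha=\hat\alpha'$, and the terms with fewest edges give $\alpha\cong\alpha'$. ∎

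### Theorem 1: freeness is equivalent to expressiveness

(1) ⇒ (2). If the likelihoods on a node set $B$ are linearly dependent, the graphs on $B$ form a dependence with $Y=\emptyset$. Lemma 1 gives a collision under every prior.

(2) ⇒ (3). Apply Lemmas 3 and 2 to each of the countably many non-isomorphic pairs of rooted graphs.

(3) ⇒ (1). Generic priors exist by Baire's theorem. ∎

### Theorem 2: the analytic criterion

For $y\in\Omega^m$ and $b\in\Lambda^m$, put $g_b^y(x)=\prod_jp_{b_j}(x,y_j)$. Call $m$ *deficient* if these $|\Lambda|^m$ functions of $x$ are dependent for every $y$. If $m$ is not deficient, some determinant $\det[g_b^y(x_i)]$ is a nonzero analytic function of $y$. The functions are then independent for an open dense set of $y$.

*The decoder is free exactly when no $m$ is deficient.* A deficient $m$ gives a dependence with $|Y|=m$ and $|B|=1$, and then (2) contradicts freeness. Conversely, suppose no $m$ is deficient. Write a relation among likelihoods on $n$ nodes as
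$$\sum_bC_b(z_{<n})\,g_b^{z_{<n}}(z_n)=0,$$
where each $C_b$ is a combination of likelihoods on $n-1$ nodes. Each $C_b$ vanishes on a dense set, hence everywhere. Induction on $n$ shows that the relation is trivial.

*A deficient $m$ gives kernels $Q_a$.* Take the least deficient $m$. Fix $m-1$ points whose products $g_b$, $b\in\Lambda^{m-1}$, are independent. For every $y\in\Omega$, the functions $h_{b,a}(x,y)=g_b(x)p_a(x,y)$ of $x$ are dependent.

Choose a maximal index set $I$ such that $\det[h_i(x_l,y)]_{i\in I,\,l\le|I|}$ is not identically zero in $y$ for some points $x_l$. Some index $i_0$ lies outside $I$. Adjoin $i_0$ and a variable point $x$. By maximality, the enlarged determinant vanishes identically. Expanding it along $x$ gives
$$\sum_ic_i(y)h_i(x,y)=0,$$
with analytic $c_i$ and $c_{i_0}\not\equiv0$. The kernels $Q_a=\sum_bg_b(x)c_{b,a}(y)$ satisfy $\sum_aQ_ap_a=0$. They are not all zero, because the $g_b$ are independent.

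*Kernels $Q_a$ give a deficient $m$.* Say $Q_c\not\equiv0$. Let $\mathcal V$ be a space of finite dimension $\rho$ containing every $Q_a(\cdot,y)$. Take $y_1,\dots,y_m$ in the nonempty open set where $Q_c(\cdot,y)\not\equiv0$.

Multiply every $g_b^y$ by $\prod_jQ_c(\cdot,y_j)$. This preserves the dimension of their span, since analytic functions on $\Omega$ have no zero divisors. Replace each factor $Q_cp_c$ by $-\sum_{a\ne c}Q_ap_a$. Every resulting term is a product of $m$ elements of $\mathcal V$ and a function $g_{b'}^y$ whose index avoids $c$. So the span has dimension at most
$$(m+1)^\rho(|\Lambda|-1)^m,$$
which is less than $|\Lambda|^m$ for large $m$. The functions are then dependent for a nonempty open set of $y$, so $m$ is deficient. ∎

### Theorem 3: dot product embeddings

For parts 1 and 2, Lemma 2 reduces the claim to showing $\Delta\not\equiv0$ for every non-isomorphic pair in the class. Suppose that $\Delta\equiv0$ for such a pair, with $n$ and $n'$ nodes. Since $\Delta$ is a polynomial and $\Omega$ is open, it vanishes for all complex vectors, with $\langle\cdot,\cdot\rangle$ extended bilinearly. In both parts $d\ge3$.

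*Step 1: removing the normalizing constants.* Put $m=2\max(n,n')$ and substitute the formal measure $\sum_{i\le m}w_i\delta_{y_i}$. By (1),
$$M_\alpha P_{A'}=M_{\alpha'}P_A\quad\text{in }\mathbb C[x,y,w].\tag{4}$$

We claim that $P_A$, a form of degree $n$ in $w$, is irreducible for all $y$ outside a proper algebraic set. The forms that are zero or reducible make up a Zariski-closed cone, so it suffices to find one irreducible limit. Take
$$y_j=\big(1-j^2,\;2j,\;\sqrt{-1}\,(1+j^2),\;0,\dots,0\big),\qquad\text{so that}\quad\langle y_i,y_j\rangle=-2(i-j)^2.$$
As $t\to\infty$,
$$t^{-n(n-1)}P_A(ty,w)\to\pm\,n!\sum_{|I|=n}\ \prod_{i\in I}w_i\prod_{i<j\in I}\langle y_i,y_j\rangle.$$
This form is multilinear and contains every squarefree monomial of degree $n$. In a nontrivial factorization, the two factors would be homogeneous and use complementary sets of variables. Every monomial would then contain equally many variables from the first set. Since $1\le n<m$, exchanging one variable contradicts this. The claim follows, and it also holds for $P_{A'}$.

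The polynomial $M_\alpha$ is nonzero and has degree $n-r<n$ in $w$. For $(x,y)$ outside a proper algebraic set, (4) therefore forces $P_A$ to divide $P_{A'}$. Hence $n=n'$ and $P_{A'}=c(y)P_A$.

The coefficients of $w_1\cdots w_n$ are positive on $\Omega^n$, and they express $c$ as a nonzero rational function of $y_1,\dots,y_n$. The coefficients of $w_{n+1}\cdots w_{2n}$ express it in the remaining variables. So $c$ is a nonzero constant, and (4) gives $cM_\alpha=M_{\alpha'}$.

Compare the coefficients of $w_1\cdots w_{n-r}$ in this identity. Let $\mathcal F$ be the set of labeled copies of $\alpha$ and $\alpha'$ on $\{1,\dots,n\}$ with roots $1,\dots,r$. No graph is a copy of both, so
$$\sum_{F\in\mathcal F}c_FL_F\equiv0\quad\text{on }(\mathbb C^d)^n,\qquad\text{with every }c_F\ne0.\tag{5}$$

*Step 2: singling out one graph by few pairs.* We find $F_0\in\mathcal F$ and a $K$-degenerate set $T$ of pairs, with $2K+1\le d$, such that every other member of $\mathcal F$ disagrees with $F_0$ somewhere on $T$.

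In part 2, take $F_0$ with the most edges and let $T$ be its edge set.

In part 1, put $\lambda=\lceil\log_2(2n)\rceil$. On any nonempty node set $U$, the members of $\mathcal F$ induce at most $2n^{|U|}\le2^{\lambda|U|}$ labeled graphs. We maintain a nonempty family of survivors and a set $U$ such that the survivors agree on all pairs not contained in $U$. Initially all of $\mathcal F$ survives, $U$ contains all nodes, and $T$ is empty.

A phase repeats the following step while it is possible. Choose a pair $uv$ inside $U$ on which the survivors disagree, where $u$ has been charged fewer than $2\lambda$ times in this phase. Add $uv$ to $T$ and charge it to $u$. Keep only the survivors with the less common label on $uv$, breaking ties arbitrarily.

A phase begins with at most $2^{\lambda|U|}$ survivors, and each step at least halves their number. So it has at most $\lambda|U|$ steps, and at most $|U|/2$ nodes reach $2\lambda$ charges. Every remaining disagreement has both ends among these nodes, which become the next $U$.

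After at most $\lambda$ phases, $U$ is empty and a single survivor $F_0$ remains. Each node has been charged at most $2\lambda^2$ times. Any $s$ nodes therefore span at most $2\lambda^2s$ pairs of $T$, so $T$ is $K$-degenerate with $K=4\lambda^2$.

*Step 3: evaluating the relation.* We construct $z_1,\dots,z_n\in\mathbb R^d$ such that $\langle z_u,z_v\rangle=(F_0)_{uv}$ for $uv\in T$, and $\langle z_u,z_v\rangle\notin\{0,1\}$ for all other pairs. Follow a degeneracy order of $T$, keeping every set of at most $K+1$ chosen vectors linearly independent.

The at most $K$ equations for the next vector define a nonempty affine space $\mathcal A$ of dimension at least $d-K\ge K+1$. An earlier non-neighbor $z_u$ lies outside the span of the earlier neighbors, so $\langle z_u,\cdot\rangle$ is nonconstant on $\mathcal A$. No span of at most $K$ earlier vectors contains $\mathcal A$. We therefore need only avoid finitely many proper affine subspaces of $\mathcal A$, which is possible.

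At this point $L_{F_0}(z)\ne0$, while every other $L_F(z)$ has a zero factor. This contradicts (5) and proves parts 1 and 2.

*Part 3.* Take $Y=\{1,\dots,d+1\}$ and $|B|=1$, with one graph for each neighborhood $I\subseteq Y$. For any $y_1,\dots,y_{d+1}$, choose a nontrivial relation $\sum_jc_jy_j=0$. Since $\langle x,y_j\rangle=\sum_{I\ni j}\ell_I$, we get
$$\sum_I\Big(\sum_{j\in I}c_j\Big)\ell_I=0.$$
Some singleton has a nonzero coefficient, so Lemma 1 applies with $k=2^{d+1}$.

In the resulting graph, delete the leaves, then the connectors, then the nodes of the $B_i$. Their degrees at deletion are at most 1, 3 and $d+2$, and a forest remains. So the graph is $(d+2)$-degenerate. ∎

### Theorem 4: power-law priors

In each model, the $p_a$ arise by an invertible constant matrix from functions $h(xy)e^{q_i(xy)}$ with a common $h>0$. The polynomials $q_i(t)$ are, respectively,
$$\{0,\ \beta t\},\qquad\{0,\ -t\},\qquad\{0,\ -\eta t^2,\ \eta(2t-t^2)\}.$$
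Up to a common positive factor and an invertible matrix, the likelihoods are therefore the functions $e^{E_\iota}$, where
$$E_\iota(z)=\sum_{u<v}q_{\iota(uv)}(z_uz_v)$$
and $\iota$ assigns an index to each pair. The difference of any two distinct $E_\iota$ is a nonconstant polynomial of degree at most 4, and different $\iota$ give different $E_\iota$.

Choose a sequence of tuples of primes with $z_1\to\infty$ and $z_{i+1}\ge z_i^5$. Along it, each such difference is dominated by its lexicographically leading monomial, with $z_n$ most significant, and so tends to $\pm\infty$. Hence one term dominates any nontrivial combination of the $e^{E_\iota}$. The decoder is thus free even when restricted to the primes.

Let $\alpha\not\cong\alpha'$. Lemma 3, applied to this restriction, gives a point $(x^0,z^0)$ with prime coordinates where $\Delta\ne0$. For the prior $\nu_s$, the value of (1) at $x^0$ is a positive multiple of the Dirichlet series
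$$\sum_{z\in\{2,3,\dots\}^N}\Delta(x^0,z)\,(z_1\cdots z_N)^{-s},$$
which converges absolutely for $s>1$.

A product of $N$ primes has only one factorization into $N$ integers greater than 1, up to order. So the coefficient at $z^0_1\cdots z^0_N$ is a positive multiple of $\Delta(x^0,z^0)$. By uniqueness of Dirichlet coefficients, the series is a nonzero analytic function of $s$ and has at most countably many zeros. For all other $s$, the two laws give $x^0$ different masses. Taking the union of the exceptional sets over all pairs finishes the proof. ∎

### Corollary 1: odds of finite rank

Take $Y=\{1,\dots,d+1\}$ and $|B|=1$. Let $H_j$ have a single edge, from $B$ to $j$. Then
$$\ell_j=\frac{p_1}{p_0}(x,y_j)\prod_ip_0(x,y_i).$$
These $d+1$ functions of $x$ lie in a space of dimension at most $d$. Apply Lemma 1 with $k=d+1$ and $m=d+2$. ∎

### Corollary 2: piecewise affine log-odds

Let $a_1,\dots,a_\rho$ be the gradients in $x$ of the affine pieces of $g$. Fix $y_1,\dots,y_m$. The pieces of the functions $g(\cdot,y_j)$ are determined by the signs of $O(m)$ affine functions. These have $O(m^d)$ sign patterns on $\mathbb R^d$, including patterns with zeros.

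For $I\subseteq\{1,\dots,m\}$, the neighborhood factor satisfies
$$\ell_I/\ell_\emptyset=\exp\sum_{j\in I}g(x,y_j).$$
On each sign pattern this is a constant times $\exp\langle\sum_in_ia_i,x\rangle$, with integers $0\le n_i\le m$. So the $2^m$ functions $\ell_I$ span a space of dimension $O(m^{d+\rho})$, uniformly in $y$. For large $m$ they give a dependence, and Lemma 1 applies. ∎

### Corollary 3: homomorphism counts

Let $\Omega$ be the node set of the target, $\nu$ its node weights, $p_1$ its edge weights, and $p_0=1$. Then $P_A$ is the weighted homomorphism count. An equality for all positive node weights is a polynomial identity, so it extends to all weights.

For part 1, the matrix $p_1$ has rank at most $q$, and the proof of Corollary 1 applies.

For part 2, attach a leaf to each node of $H$. The enlarged graph, still called $H$, is also forbidden, and its nodes have distinct neighborhoods. For any simple target,
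$$\sum_{F\supseteq H}(-1)^{e(F)-e(H)}L_F(z)$$
is the indicator that $z$ preserves both adjacency and non-adjacency. Such a map would be injective, since neighborhoods are distinct, and would give an induced copy of $H$. The sum therefore vanishes for every target in the class. So the graphs on $V(H)$ form a dependence with $Y=\emptyset$, and Lemma 1 gives one pair that works for all these targets.

Finally, the Kneser chromatic function of order $j$ counts node-weighted homomorphisms into the disjointness graph of the $j$-subsets of $\mathbb N$. The graphs of orders $j\le t$ together have at most $t(tm)^{tm}$ labeled induced subgraphs on $m$ nodes. This is less than $2^{\binom m2}$ for large $m$, so they all omit some $H$. Applying part 2 to their finite induced subgraphs gives two non-isomorphic graphs with equal Kneser chromatic functions of every order up to $t$. ∎
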